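# The Optimal Rates of Local Bayesian Optimization with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization (BO) gives up global optimality in return for an evaluation cost that is polynomial in the dimension $d$. We determine the best rates this trade can buy for the squared exponential kernel. The objective lies in the unit ball of the reproducing kernel Hilbert space, the domain is a cube, and the length-scale is proportional to $\sqrt d$. Among methods whose cost is polynomial in $d$, the optimal power of $1/\varepsilon$ for finding an $\varepsilon$-stationary point is $2/3$ with exact evaluations and randomization, $1$ with exact evaluations and no randomization, and $3$ with noisy evaluations. In particular, no acquisition function or step rule can turn the fast local convergence of Newton's method into a global bound polynomial in $d$ and $\log(1/\varepsilon)$. The exponent $2/3$ is reached by a random global sketch followed by higher-order Newton steps. The lower bounds hold for all adaptive methods, although the objectives are analytic. As a consequence, global optimization has optimal exponent $2$ in the first model and no polynomial bound in the other two.

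## 1 INTRODUCTION

Bayesian optimization is used when evaluations of an objective are expensive. Its global guarantees degrade quickly with the dimension, which has led to *local* methods that seek only a stationary point. GIBO learns the gradient at the current iterate (Müller et al., 2021). For functions of bounded norm in a reproducing kernel Hilbert space (RKHS), it finds an $\varepsilon$-stationary point with $O(d/\varepsilon^2)$ exact evaluations (Wu et al., 2023).

Tang, Kudva and Paulson (2025) proposed NeST-BO, which also learns curvature and takes Newton steps. They bound the step error under the same RKHS assumption, obtain quadratic convergence near a nondegenerate minimizer, and conjecture that targeting the step can accelerate local BO considerably. This raises the question of how much acceleration is possible from an arbitrary starting point.

For the squared exponential (SE) kernel used in their experiments, standard lower bounds give no answer. Functions in this RKHS are entire, so there are no bump functions, and exact values near one point determine the function everywhere. In each fixed dimension, a power of $\log(1/\varepsilon)$ evaluations even suffices for global optimization. A method with cost polynomial in both $d$ and $\log(1/\varepsilon)$ is therefore conceivable.

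We show that no such method exists, and we find the true rates. The table gives the optimal power of $1/\varepsilon$ among methods whose cost is polynomial in $d$.

| Evaluations | Stationary point | Global minimizer |
|---|:---:|:---:|
| Exact, randomized method | $2/3$ | $2$ |
| Exact, deterministic method | $1$ | $\infty$ |
| Noisy | $3$ | $\infty$ |

Our contributions are:

- An algorithm with exponent arbitrarily close to $2/3$. With gradient steps it uses $\tilde O(d\,\varepsilon^{-4/3})$ evaluations, and with Newton steps $\tilde O(d^{5/3}\varepsilon^{-1}+d^2)$.
- Polynomials of bounded degree and small norm whose stationary points all lie at the end of a long hidden path.
- Matching lower bounds in all three models, and at every polynomially small noise level.
- An account of when local optimization is easier than global optimization, which is the premise of local BO.

## 2 RELATED WORK

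**Local BO.** Local methods include trust regions (Eriksson et al., 2019) and direction-learning schemes (Müller et al., 2021; Nguyen et al., 2022). Besides their noiseless rate, Wu et al. (2023) obtain a noisy rate of roughly $\varepsilon^{-6}$ for Gaussian process sample paths. A recent preprint studies frequentist convergence and regret (arXiv:2612.31563). Our bounds concern the best possible method.

**Higher-order methods.** Regularized Taylor steps of order $p$ need $O(\varepsilon^{-1-1/p})$ iterations (Nesterov and Polyak, 2006; Birgin et al., 2017). This is optimal under the corresponding smoothness assumption (Carmon et al., 2020). With noisy derivatives, $\varepsilon^{-3}$ is a barrier at every order (Arjevani et al., 2020). Our upper bounds with exponents $1$ and $3$ are direct adaptations of regularized Taylor methods. The new results are the exponent $2/3$ and all three lower bounds.

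**Hidden paths.** Hidden-path lower bounds go back to Aldous (1983), who also combined random sampling with descent, and to Vavasis (1993). Recent work treats fixed dimension (arXiv:2612.39689; arXiv:2612.42959) and function-value oracles (Kerger, 2026; Xia and Yuan, 2026), for classes of finite smoothness. We borrow three ideas:

- a path with opposite flows in its core and on its wall (Hirsch, Papadimitriou and Vavasis, 1989);
- weighted gadgets that compute at stationary points (Fearnley et al., 2024);
- random directions that are revealed one at a time (Carmon et al., 2020).

**Randomized approximation.** Mathé (1991) and Kunsch (2018) showed that Gaussian linear measurements can greatly reduce the cost of uniform approximation in a Hilbert space. Our sketch realizes this idea with function values, through the reproducing formula of Bargmann (1961).

## 3 PRELIMINARIES

### 3.1 Problem Setup

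Let $\mathcal H$ be the RKHS of $k(x,x')=\exp(-\|x-x'\|^2/2)$. We minimize an unknown $f$ with $\|f\|_{\mathcal H}\le1$ over
$$\mathcal X=[-d^{-1/2},d^{-1/2}]^d .$$
After rescaling, this is the unit cube with length-scale $\sqrt d/2$. Length-scales of this order are standard in high-dimensional BO (Hvarfner et al., 2024).

A point $x\in\mathcal X$ is *$\varepsilon$-stationary* if $-\nabla f(x)$ is within distance $\varepsilon$ of the normal cone of $\mathcal X$ at $x$. In the interior this means $\|\nabla f(x)\|\le\varepsilon$. The point is *$\delta$-optimal* if $f(x)\le\min_{\mathcal X}f+\delta$.

### 3.2 Evaluation Complexity

A method adaptively chooses points of $\mathcal X$ and observes $f$ there with independent $\mathcal N(0,\sigma^2)$ noise. Computation is free. Let $N_\sigma(d,\varepsilon)$ be the least budget with which some randomized method returns an $\varepsilon$-stationary point with probability at least $2/3$ for every such $f$. Define $N_{\det}$ in the same way for deterministic methods with $\sigma=0$.

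The *exponent* of a complexity $N$ is
$$\inf\big\{\alpha\ge0:\ \text{for some }C,\ \ N(d,\varepsilon)\le Cd^{C}\varepsilon^{-\alpha}\ \text{ for all }d\ge1,\ \varepsilon\le\tfrac12\big\}.$$
It is $\infty$ if no such bound holds.

## 4 SKETCHING FOLLOWED BY HIGHER-ORDER NEWTON STEPS

### 4.1 A Global Sketch from Local Evaluations

Write $e^{\|x\|^2/2}f(x)=\sum_{j\ge0}F_j(x)$, where $F_j$ is a homogeneous polynomial of degree $j$. Let $g$ be a standard complex Gaussian vector. The numbers $F_0(g),\dots,F_K(g)$ can be computed from a small stencil at the origin, in the plane spanned by the real and imaginary parts of $g$. Set
$$Y_g(x)=\operatorname{Re}\sum_{j\le K}F_j(g)\,\frac{(\bar g\cdot x)^j}{j!}.\tag{1}$$
At every $x\in\mathcal X$, this is an unbiased estimate of $\sum_{j\le K}F_j(x)$, and its variance is bounded independently of $d$.

### 4.2 The Algorithm

**Algorithm 1.** *Inputs:* order $p\ge1$, accuracies $\delta$ and $\varepsilon$, and radius $r=c_p\varepsilon^{1/p}$.

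1. *Sketch.* Estimate $f$ on a net of $\mathcal X$ by a median of means of (1). Let $x$ minimize the estimate.
2. Estimate the degree-$p$ Taylor polynomial $\widehat P(v)$ of $f(x+v)-f(x)$ from a stencil at $x$.
3. Let $v$ minimize $\widehat P(v)+(C_p+1)\|v\|^{p+1}$ subject to $x+v\in\mathcal X$, and set $x\leftarrow x+v$.
4. If $\|v\|<r$, return $x$. Otherwise go to step 2.

The constants $c_p$ and $C_p$ are fixed in Appendix B. For $p=2$, step 3 is a cubic-regularized Newton step. The deterministic and noisy versions skip step 1.

### 4.3 Theoretical Analysis

**Theorem 1 (Upper bounds).** *Fix $p\ge1$. Constants below depend only on $p$.*

1. *For $\delta\le1/2$, the sketch finds a $\delta$-optimal point with probability $0.99$ from $O(d\,\delta^{-2}\log^3(1/\delta))$ exact, non-adaptive evaluations.*
2. *From a $\delta$-optimal point, steps 2–4 return an $\varepsilon$-stationary point in $O(1+\delta\varepsilon^{-1-1/p})$ iterations of $\binom{d+p}{p}$ exact evaluations each. Under noise, the same holds with probability $0.99$ using $O\big(d^{C}(1+\sigma^2\varepsilon^{-2-2/p}\log(1/\varepsilon))\big)$ evaluations per iteration.*
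3. *Consequently, $N_0(d,\varepsilon)=\tilde O\big(d^{(2p+1)/3}\,\varepsilon^{-2(p+1)/(3p)}+d^p\big)$.*

The proof is in Appendix B.

## 5 RESULTS

### 5.1 Lower Bounds

**Theorem 2 (Lower bounds).** *Fix an integer $m\ge1$ and a real $\beta\ge0$. In each case below there are $c>0$ and an integer $K$ such that the bound holds for all large integers $s$, with $d=Ks$.*

1. *If $\varepsilon=s^{-3m/2-3}$, then $N_0(d,\varepsilon)\ge c\,s^m$.*
2. *If $\varepsilon=s^{-m-3}$, then $N_{\det}(d,\varepsilon)\ge c\,s^m$.*
3. *If $\varepsilon=s^{-m-3}$ and $\sigma=\varepsilon^\beta$, then $N_\sigma(d,\varepsilon)\ge c\,s^m(1+\sigma^2s^{2m})$.*

*The bounds also hold if only success probability $1/2$ is required.*

The proof is in Appendices C and D. It uses a polynomial, called a *lock*, whose stationary points all lie at the end of a hidden chain of faces of the cube.

Up to powers of $d$, a chain of $b$ faces has slope $1/b$ and norm $\sqrt b$. Normalizing gives $\varepsilon\approx b^{-3/2}$, which explains the exponent $2/3$. A Gaussian polynomial of comparable norm keeps exact evaluations from revealing distant faces.

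For the other two models we nest locks, so that each face can be crossed only after a smaller lock is opened. The path then has length nearly $1/\varepsilon$ while the norm stays small.

### 5.2 The Optimal Exponents

**Theorem 3 (Optimal rates).**

1. *The exponent of $N_0$ is $2/3$, and the exponent of $N_{\det}$ is $1$.*
2. *For noise level $\sigma=\varepsilon^\beta$ with $\beta\ge0$ fixed, the exponent is $\max\{1,3-2\beta\}$. In particular it is $3$ for $\sigma=1$.*
3. *For finding an $\varepsilon$-optimal point, the exponent is $2$ for randomized methods with exact evaluations. It is $\infty$ for deterministic methods with exact evaluations, and $\infty$ when $\sigma=1$.*

*Proof.* Every point is $2$-optimal, since $|f|\le1$. The upper bounds in parts 1 and 2 follow from Theorem 1 by letting $p\to\infty$.

Conversely, suppose that $N\le Cd^C\varepsilon^{-\alpha}$. Letting $s\to\infty$ in the three cases of Theorem 2 gives
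$$\alpha\ge\frac{m-C}{3m/2+3},\qquad \alpha\ge\frac{m-C}{m+3},\qquad \alpha\ge\frac{m+\max\{0,\,2m-2\beta(m+3)\}-C}{m+3}.$$
Now let $m\to\infty$.

For part 3, the upper bound $2$ is Theorem 1(1). Suppose a $\delta$-optimal point can be found at cost $Cd^C\delta^{-a}$, and use that method in place of the sketch.

With exact evaluations, take $\delta=\varepsilon^{1/(a+1)}/2$. The stationarity exponent is then at most $a/(a+1)$. By part 1, this forces $a\ge2$ for randomized methods and is impossible for deterministic ones.

With $\sigma=1$, take $\delta=\varepsilon^{3/(a+1)}/2$. The stationarity exponent is then at most $\max\{2,3a/(a+1)\}<3$, which contradicts part 2. ∎

## 6 CONCLUSIONS

For the SE kernel, the best rate of local BO depends on the precision of the evaluations and on the use of randomness. With noise, or without randomization, higher-order Newton steps approach the optimal exponent, and local optimization is polynomial while global optimization is not. With exact evaluations and randomization, both problems are polynomial, and a global sketch speeds up the local search.

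These results count evaluations only. The minimizations in Algorithm 1 are not claimed to be computationally efficient, and the power of $d$ in our upper bounds grows as the exponent approaches its limit. The sketch also needs very accurate evaluations, which Theorem 3(2) shows to be unavoidable for any exponent below $1$. The optimal powers of $d$, and the rates for length-scales much shorter than $\sqrt d$, remain open.

# Supplementary Material

## A THE RKHS OF THE SQUARED EXPONENTIAL KERNEL

For a power series $F=\sum_\alpha c_\alpha x^\alpha$, define the *Fock norm* by $\|F\|^2=\sum_\alpha\alpha!\,c_\alpha^2$. We use the following standard facts (Bargmann, 1961; Steinwart et al., 2006).

**(A1)** The space $\mathcal H$ consists of the functions $f=e^{-\|x\|^2/2}F$ with $\|F\|<\infty$, and $\|f\|_{\mathcal H}=\|F\|$. On the unit ball, evaluation of $F$ is a functional of norm at most $\sqrt e$, and $\|\nabla F(x)\|=O(\|F\|)$.

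**(A2)** A standard complex Gaussian vector satisfies $\mathbb E\,g^\alpha\bar g^{\alpha'}=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$. Hence $\mathbb E|P(g)|^2=\|P\|^2$ for polynomials $P$.

**(A3)** If $P$ and $Q$ are homogeneous of degrees $i$ and $j$, then
$$|P(x)|\le\frac{\|P\|\,\|x\|^i}{\sqrt{i!}},\qquad \|PQ\|^2\le\binom{i+j}{i}\|P\|^2\|Q\|^2 .$$
Both hold because $\|P\|/\sqrt{i!}$ is the Euclidean norm of the symmetric coefficient tensor, and symmetrization is an orthogonal projection.

**(A4)** If $\|f\|_{\mathcal H}\le1$, its $j$th derivative in any unit direction is at most $\sqrt{(2j-1)!!}$ in absolute value. In particular, $|f|\le1$ and $f$ is $1$-Lipschitz.

## B PROOF OF THE UPPER BOUNDS

### B.1 The Sketch

By (A3), we can choose $K=O(\log(1/\delta))$ so that $\sum_{j>K}|F_j(x)|\le\delta/8$ on $\mathcal X$. By (A2), $\mathbb EY_g(x)=\sum_{j\le K}F_j(x)$.

For real $x$ with $\|x\|\le1$, facts (A2) and (A3) give
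$$\mathbb E\big|F_j(g)(\bar g\cdot x)^j\big|^2=\mathbb E\big|F_j(g)(g\cdot x)^j\big|^2\le4^j\,j!\,\|F_j\|^2 .$$
Therefore, by the Cauchy–Schwarz inequality,
$$\big(\mathbb EY_g(x)^2\big)^{1/2}\le\sum_j\frac{2^j\|F_j\|}{\sqrt{j!}}\le e^2 .$$

Take a $\delta/4$-net of $\mathcal X$ with $(C/\delta)^d$ points. Average $O(\delta^{-2})$ independent copies of (1), and take the median of $O(d\log(1/\delta))$ such averages. By Chebyshev's inequality, Hoeffding's inequality and a union bound, with probability $0.99$ the median is within $\delta/8$ of the expectation at every net point.

It remains to compute $F_j(g)$ from real evaluations. The degree-$j$ Taylor part of
$$(t_1,t_2)\mapsto F(t_1\operatorname{Re}g+t_2\operatorname{Im}g)$$
takes the value $F_j(g)$ at $(t_1,t_2)=(1,\mathrm i)$. Interpolate this function on a triangular grid of $\binom{K+2}{2}$ points near the origin. As the spacing tends to zero, the interpolant's coefficients converge to the Taylor coefficients, uniformly over $\|f\|_{\mathcal H}\le1$ by (A4). Choose the spacing so that the resulting error in (1) is at most $\delta/8$.

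After multiplication by $e^{-\|x\|^2/2}$, the estimates are within $3\delta/8$ of $f$ on the net. Their minimizer is therefore $\delta$-optimal. This proves Theorem 1(1).

### B.2 The Local Phase

Suppose that $\widehat P(0)=0$, and that for $1\le j\le p$ its degree-$j$ coefficient tensor has error at most $r^{p+1-j}$ in operator norm. Put $R=\max\{\|v\|,r\}$. By (A4) and Taylor's theorem, there is $C_p$ with
$$|f(x+v)-f(x)-\widehat P(v)|\le C_pR^{p+1},\qquad\|\nabla f(x+v)-\nabla\widehat P(v)\|\le C_pR^p .$$

If the step has $\|v\|\ge r$, comparison with $v=0$ shows that $f$ decreases by at least $r^{p+1}$. If $\|v\|<r$, the optimality condition of step 3 shows that $x+v$ is $O(r^p)$-stationary. This is $\varepsilon$-stationary when $c_p$ is small. Hence there are at most $1+\delta r^{-p-1}$ iterations.

To construct $\widehat P$, interpolate at the points $x+h\sum_i\pm\alpha_ie_i$, where $\alpha$ ranges over multi-indices with $|\alpha|\le p$ and each sign points toward the center of the cube. Then drop the constant term. If the values have error at most $h^{p+1}$, Newton's forward-difference formula bounds the degree-$j$ error by $Cd^Ch^{p+1-j}$. So $h=r/(C'd^{C'})$ suffices, and it keeps the stencil in $\mathcal X$ for large $C'$.

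Under noise, average $O(1+\sigma^2h^{-2p-2}\log(d/\varepsilon))$ replicates at each point. This gives the required accuracy throughout the run with probability $0.99$, and proves part 2.

Part 3 follows by taking $\delta=\frac12d^{(1-p)/3}\varepsilon^{(p+1)/(3p)}$. ∎

## C POLYNOMIAL LOCKS

### C.1 Notation Summary

From now on we multiply the coordinates by $\sqrt d$, so the domain is $[-1,1]^d$. Norms of functions still refer to the original coordinates. We maximize, and change the sign at the end.

Coordinates are grouped into *blocks* of length $s$. For vectors of length $s$, write $(x,u)=s^{-1}\sum_jx_ju_j$. The *force* of a function on a block is $s$ times its gradient in that block, and its size is measured in the maximum norm. Thus the force of $(x,u)$ on $x$ is $u$.

A point is *$\gamma$-stable* if every force entry is at most $\gamma$ unless its coordinate equals $1$, and at least $-\gamma$ unless its coordinate equals $-1$. Suppose that, at such a point, the force on a block has the signs of $u\in\{\pm1\}^s$ and all its entries exceed $\gamma$ in absolute value. Then the block equals $u$, and we say that it is *pinned*.

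Fix integers $\ell,m\ge1$ and an even integer $q\ge12m+8$. Let $b\ge s$ be an integer with $b^\ell\le s^m$. Constants in $O(\cdot)$ may depend on $\ell,m,q$. In this appendix they do not depend on the small constant $\lambda>0$, which is chosen afterwards. The notation $o(\cdot)$ refers to $s\to\infty$ with $\lambda$ fixed. Put
$$\mu=\lambda/100,\qquad\rho=s^{-1/3},\qquad A(t)=t^q(1+t)^2/4 .$$
On $[-1,1]$ we have $0\le A\le1$ and $|A'(t)|=O(|t|^{q-1})$. Since $A$ is the square of a polynomial, also $|A'|=O(\sqrt A)$. A quantity is *negligible* if it is $O(b\rho^{q/2-1})$, which is $o(b^{-\ell})$.

The construction uses $O(b^\ell)$ independent uniform sign vectors, called *secrets*. By Hoeffding's inequality, with probability $1-o(1)$ any two secrets satisfy $|(u,u')|\le\rho$. We assume this throughout Appendix C.

### C.2 Construction

A lock has a *key* $w\in\{\pm1\}^s$ and an *output block* $z$. The lock of depth $0$ is $\Psi=(z,w)-1$.

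A lock of depth $j\ge1$ has the following further variables:

- three blocks $x^0,x^1,x^2$;
- a block whose average, mapped affinely onto $[0,1]$, is called $y$;
- three disjoint sets $v^0,v^1,v^2$ of variables for a lock of depth $j-1$, with output blocks $z^0,z^1,z^2$.

Superscripts are read modulo $3$. Draw new secrets $u_0,\dots,u_{b+1}$ and set
$$a_i=(x^i,u_i),\qquad A_i=A(a_i),\qquad B_i=A_iA_{i+1},$$
with $A_i=0$ for $i\notin[0,b+1]$. We call $A_i$ the *needle* of $u_i$.

For $0<i<b$, let $\Psi_i$ be a lock of depth $j-1$ in the variables $v^i$, with key $u_{i+2}$ and its own new secrets. Put $\omega=\lambda(2y-1)$ and $L_i=1+\omega(2+i/b)$, and define
$$\begin{aligned}
W_0&=L_0-\omega(1-a_2),\\
W_i&=L_{i-1}+b^{-1}\big[\lambda y\,(x^{i+2},z^i)-\lambda(1-y)(1-a_{i-1})+100\,\Psi_i\big]\qquad(0<i<b),\\
W_b&=L_{b-1}+(1-a_{b-1})\big(\omega+\mu\,(z,w)\big).
\end{aligned}$$
The lock is
$$V=\sum_{i=0}^bB_iW_i-\sum_{i=0}^{b-1}A_iA_{i+1}A_{i+2}L_i,$$
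$$\Psi=y\Big(V-1+\frac\lambda4\Big)+\frac{\lambda^2}{b}(a_0+a_1-a_2)-\frac{21\lambda}4-2\mu .$$

To read this, consider the face $Q_i=\{x^i=u_i,\ x^{i+1}=u_{i+1}\}$, whose free block is $x^{i+2}$. On $Q_i$ the function $V$ is essentially $W_i$. When $y=1$, it pulls the free block to the next face, using the output of $\Psi_i$ as a pointer. When $y$ is small, it pulls toward the previous face. When $y=0$, the blocks are pulled to the *start* $(u_0,u_1,-u_2)$.

### C.3 All Stable Points Lie at the End of the Path

**Lemma 1.** *Let $\lambda$ be small enough and $s$ large enough. A lock of depth $j\le\ell$ has values and forces of size $O(1)$. Put $\gamma_j=\frac12(\lambda^5/b)^j$. If $\|\phi\|_\infty\le\mu$, then every $\gamma_j$-stable point of $\Psi+(\phi,z)$ has $z=w$ and $\Psi=o(1)$. For $j\ge1$ it also has $yB_b=1$.*

*Proof.* The case $j=0$ is immediate, and we proceed by induction.

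The unit tensors $(u_i/\sqrt s)^{\otimes(q/2-1)}$ have a Gram matrix of norm $1+o(1)$. Hence, within each of the three blocks,
$$\sum_{i\text{ in the block}}a_i^{q-2}\le1+o(1).\tag{C.1}$$
So $\sum_i(A_i+|A'(a_i)|)=O(1)$, which gives the bounds on values and forces. Since $s^{-1}\|x^i-u_i\|_1=1-a_i$, we also have
$$|(x^i,u)|\le1-a_i+\rho\qquad\text{for every secret }u\ne u_i.\tag{C.2}$$

Fix a $\gamma_j$-stable point. The rest of the proof has five steps.

**Step (i): the point is near a face.** Define the nonnegative quantities
$$U=\sum_{i=0}^bB_i(1-A_{i-1}),$$
$$S=B_0(1+a_2)+\sum_{i=1}^bB_i(1-A_{i-1})\Big(2+\frac{i-1}b\Big)+B_b(1-a_{b-1}).$$
Then $V-U$ has values and forces of size $O(\lambda)$, and
$$\partial_y\Psi=U-1+\frac\lambda4+\lambda(4y-1)S+E,\qquad|E|\le\frac\lambda{50}+o(1).\tag{C.3}$$

At the start, $U=1+o(1)$ and $S=o(1)$, so $\partial_y\Psi\ge\lambda/5$. Therefore
$$\text{a stable point with }y<1\text{ is not at the start.}\tag{C.4}$$
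If $y=0$, the term $\lambda^2b^{-1}(a_0+a_1-a_2)$ pins the blocks at the start. So $y>0$. Stability then gives $\partial_y\Psi\ge-2\gamma_j$, and (C.3) gives $U\ge1-O(\lambda)$.

By (C.1), we can let each block independently choose at most one index, choosing $i$ with probability $A_i/(1+o(1))$. The events "$i$ and $i+1$ are chosen but $i-1$ is not" are disjoint. Hence $U$ equals, up to $o(1)$, the probability that two consecutive indices are chosen. In particular, $U\le1+o(1)$.

Since $U\ge1-O(\lambda)$, at least two blocks make a choice with probability $1-O(\sqrt\lambda)$. Write $A(t)=t^{q-2}\cdot t^2(1+t)^2/4$ and use (C.1). Each such block then has a dominant index, with $a_i\ge1-O(\sqrt\lambda)$.

If the two dominant indices are not consecutive, the third block must also choose with probability $1-O(\sqrt\lambda)$, and two of the three dominant indices are consecutive. In all cases there is $i\in[0,b]$ with
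$$a_i,\ a_{i+1}\ge1-O(\sqrt\lambda).\tag{C.5}$$

Whenever (C.5) holds, differentiating $U$ and using (C.1) and (C.2) shows that the forces of $V$ on $x^i$ and $x^{i+1}$ are, respectively,
$$(q+1)(1-A_{i+2})\,u_i+O(\sqrt\lambda),\qquad(q+1)(1-A_{i-1})\,u_{i+1}+O(\sqrt\lambda).\tag{C.6}$$

**Step (ii): $y\ge1/8$.** Suppose not. Then (C.3) gives $S\le0.55$. Since $S\ge2(U-B_0)+B_0(1+a_2)$, we get $B_0\ge0.7$ and $a_2<0$. So (C.5) holds with $i=0$, and $A_2\le1/4$.

By (C.6), the force of $yV$ on $x^0$ and $x^1$ has the same signs as the force of $\lambda^2b^{-1}(a_0+a_1)$. Both blocks are therefore pinned. On $Q_0$, the force of $V$ on $x^2$ is $\omega u_2+O(1/b)$, with $\omega\le-3\lambda/4$. So $x^2$ is pinned at $-u_2$, contradicting (C.4).

Since $y\ge1/8$, formula (C.6) pins both blocks unless $A_{i-1}$ or $A_{i+2}$ is $1-O(\sqrt\lambda)$. After shifting $i$ if necessary and applying (C.6) again, one of two cases holds:

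- *Face:* the point lies on $Q_i$.
- *Corner:* $0\le i<b$, $x^{i+1}=u_{i+1}$, and $a_i,a_{i+2}\ge1-O(\sqrt\lambda)$.

**Step (iii): the relevant inner locks are open.** Call $\Psi_h$ *open* if $z^h=u_{h+2}$ and $\Psi_h=o(1)$. We claim that it is open whenever $B_h\ge\lambda^4$ and either $x^h=u_h$ or $x^{h+1}=u_{h+1}$.

Indeed, the other weights $B_{h'}$ with $h'\equiv h\pmod3$ then have negligible sum. Divide the force on $v^h$ by $100\,yB_h/b$. This shows that $v^h$ is $\gamma_{j-1}$-stable for $\Psi_h+(\mu y\,x^{h+2},z^h)$, so the induction hypothesis applies.

The definitions and (C.2) give
$$W_h-L_{h-1}=O\big(\lambda(1-a_{h-1})\big)+r_h,\qquad W_h-L_h=O\big(\lambda(1-a_{h+2})\big)+r_h'.\tag{C.7}$$
For $0<h<b$, the remainders are $O(1/b)$, and they are $o(1/b)$ if $\Psi_h$ is open. The first estimate also holds for $h=b$, and the second for $h=0$, with zero remainder.

Let $D_h$ be the force of $W_h$ on $x^{h+2}$. Then
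$$D_0=\omega u_2,\qquad D_h=\frac\lambda b\big(y\,u_{h+2}+(1-y)\,u_{h-1}\big),\qquad D_b=-\big(\omega+\mu(z,w)\big)u_{b-1},\tag{C.8}$$
where the middle formula holds when $\Psi_h$ is open.

**Step (iv): the force on the free block.** In both cases $x^{i+1}=u_{i+1}$, and $\eta:=1-a_i$ is $O(\sqrt\lambda)$. The other needles of block $x^{i+1}$ have negligible sum. By (C.2), each other needle of block $x^i$ is $O(\eta^2)$ plus a negligible amount. So, up to $O(\eta^2)$ and negligible terms, the force of $V$ on $x^{i+2}$ is
$$A_iD_i+A'(a_{i+2})\,(W_{i+1}-A_iL_i)\,u_{i+2}+A'(a_{i-1})\,A_i\,(W_{i-1}-L_{i-1})\,u_{i-1}.$$
Terms with indices out of range are absent. We bound the remainders from (C.7) in each case.

- In the face case, $\Psi_i$ is open. For each neighboring lock, either the relevant needle is at least $\lambda^4$ and the lock is open, or the needle's derivative is $O(\lambda^2)$.
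- In the corner case, $\Psi_i$ and $\Psi_{i+1}$ are open, and $A'(a_{i-1})=O(\lambda^2)$ by (C.2).

Write $W_{i+1}-A_iL_i=(1-A_i)L_i+(W_{i+1}-L_i)$ and apply (C.7). The force of $\Psi$ on $x^{i+2}$, divided by $y$, is then
$$A_iD_i+t\,u_{i+2}+O(\eta^2+\lambda^2/b),\tag{C.9}$$
where $t=\eta=0$ in the face case and $t\ge\eta$ in the corner case.

The form of $V$ and the estimates (C.7) are symmetric under reversing the indices. So in the corner case, with $\eta'=1-a_{i+2}$, the force on $x^i$ divided by $y$ is
$$A_{i+2}D_{i+1}+t'u_i+O(\eta'^2+\lambda^2/b),\qquad t'\ge\eta'.\tag{C.10}$$

**Step (v): conclusion.** On a face, $U=1+o(1)$. At a corner point lying on neither adjacent face, neither $x^i$ nor $x^{i+2}$ is pinned at its secret. Then (C.9) and (C.10) give $\eta,\eta'=O(\lambda)$, so
$$U\ge1-(1-A_i)(1-A_{i+2})-o(1)\ge1-O(\lambda^2).$$
In either case, (C.3) gives $\partial_y\Psi\ge\lambda/5$ if $y\ge1/4$. Hence $y=1$ or $y\in[1/8,1/4)$.

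Suppose that $y\in[1/8,1/4)$. At a corner, (C.8) and (C.10) pin $x^i$ at $u_i$. So in both cases the point lies on a face $Q_i$. There (C.8) and (C.9) pin the free block at $u_{i-1}$ if $i>0$, and at $-u_2$ if $i=0$.

If $i>0$, the point also lies on $Q_{i-1}$. The same rule then pins $x^{i+1}$ at a vector other than $u_{i+1}$, which is impossible. If $i=0$, the point is at the start, contradicting (C.4).

Therefore $y=1$. At a corner, (C.8) and (C.9) pin $x^{i+2}$ at $u_{i+2}$, so the point again lies on some face $Q_i$. Its free block is pinned at $u_{i+2}$ if $i<b$, and at $-u_{b-1}$ if $i=b$. If $i<b$, the point also lies on $Q_{i+1}$, which gives the same contradiction.

So $i=b$, $B_b=1$ and $a_{b-1}=-1$. The force on $z$ is $2\mu w+\phi$, which pins $z=w$. Finally $V=1+5\lambda+2\mu+o(1)$, so $\Psi=o(1)$. ∎

## D PROOF OF THE LOWER BOUNDS

The proof has three parts. We first embed a lock in the RKHS. We then show that noisy measurements reveal a nested lock only one secret at a time. Lastly, we hide a lock of depth one from exact evaluations.

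Fix $\lambda$ as in Lemma 1; constants may now depend on it. Let $\Psi$ be a lock of depth $\ell$ with the all-ones key. Call a point *terminal* if $yB_b=1$ in this outermost lock. With one extra block, the dimension is $d=Ks$, where $K$ depends only on $\ell$.

### D.1 Auxiliary Bounds

Expand $\Psi$ into *monomials*. These are products of boundedly many factors of the forms $y$, $a_i$, $A_i$, $(z,w)$ and $(x^{i+2},z^i)$, taken from any of the nested locks. In a monomial, each secret occurs in at most one factor, and at most one factor has the last form.

Factors of the last form have Fock norm $O(\sqrt s)$, and all others have norm $O(1)$. By (A3), each monomial has norm $O(\sqrt s)$. There are $O(b^\ell)$ monomials. Each of the $b-1$ inner locks enters with weight $O(1/b)$, so the absolute values of all coefficients sum to $O(b)$. Hence
$$\|\Psi\|=O(b\sqrt s).\tag{D.1}$$

Suppose a monomial $T$ contains the needle of $u$. For any fixed $e$ of norm at most $2$,
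$$\mathbb E_u\langle T,e\rangle^2=O(s^{1-q/2}).\tag{D.2}$$
To see this, note that the second-moment operator of $(u/\sqrt s)^{\otimes j}$ has Hilbert–Schmidt norm $(\mathbb E(u,u')^{2j})^{1/2}=O(s^{-j/2})$. Apply this for $j=q,q+1,q+2$, and use (A3) for the remaining factors.

**Lemma 2 (Embedding).** *Let $P$ be a polynomial of bounded degree in the lock variables, with $|P|\le C_0$ on the cube. Let $x'$ be the extra block, let $x$ be the full coordinate vector, and put*
$$h=2(x',\mathbf 1)-\frac{\|x\|^2}{2d},\qquad H=e^h\Big(1-h+\frac P{2C_0}\Big).$$
*Then $\|H\|_{\mathcal H}=O(\sqrt s+\|P\|)$, and every $\gamma$-stable point of $H$ is $O(\gamma)$-stable for $P$.*

*Proof.* The factor $e^h$ is the Gaussian factor of (A1) times the exponential of a linear form of norm $O(1)$. Also $\|h\|=O(\sqrt s)$. Expanding the exponential and applying (A3) gives the norm bound.

We have $\partial_hH=e^h(P/(2C_0)-h)$, and the force of $h$ on $x'$ has all entries in $[1,3]$. If $\partial_hH>\gamma$, then $x'=\mathbf 1$, so $h\ge3/2$ and $\partial_hH<0$, a contradiction. The case $\partial_hH<-\gamma$ is excluded in the same way. So $|\partial_hH|\le\gamma$. On the other blocks, the force of $H$ is therefore $e^h/(2C_0)$ times that of $P$, plus $O(\gamma)$. ∎

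We use $f=-H/M$ for a fixed number $M$. An evaluation of $f$ is equivalent to an evaluation of $P$. An $\varepsilon$-stationary point of $f$ is $O(\sqrt s\,M\varepsilon)$-stable for $P$. Lemma 1 therefore gives:

> **(D.3)** If $\sqrt s\,M\varepsilon=o(b^{-\ell})$, and $P-\Psi$ has values and forces of size $o(b^{-\ell})$, then every $\varepsilon$-stationary point of $f$ is terminal.

**Lemma 3 (Change of measure).** *A procedure observes $Y_t=\langle P,e_t\rangle+\sigma g_t$, where $e_t$ depends on earlier observations and the $g_t$ are independent standard normals. Let $\tau$ be a bounded time such that $\{\tau=t\}$ is determined by $Y_1,\dots,Y_{t-1}$. Let $\mathcal E$ be an event determined by $Y_1,\dots,Y_{\tau-1}$, on which $\sum_{t<\tau}\langle R,e_t\rangle^2\le\sigma^2$. Then*
$$\Pr\nolimits_P(\mathcal E)\le2\sqrt{\Pr\nolimits_{P-R}(\mathcal E)}.$$

*Proof.* Under $P-R$, the squared likelihood ratio of the first $\tau-1$ observations is a stopped mean-one martingale times $\exp(\sigma^{-2}\sum_{t<\tau}\langle R,e_t\rangle^2)$. Its integral over $\mathcal E$ is at most $\exp(1)<4$. Apply the Cauchy–Schwarz inequality. ∎

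We apply Lemma 3 with the secrets and the method's random seed fixed, and then average using Jensen's inequality.

The lemma also covers exact evaluations of $P+\sigma G$, where $G$ is standard Gaussian in a finite-dimensional Hilbert space of polynomials containing $P$. Orthonormalize the evaluation functionals as they are queried. The observations then have the stated form, with orthonormal $e_t$.

### D.2 Noisy Evaluations and Deterministic Methods

Take $b=s$ and $\ell=m$.

**Lemma 4.** *Let $s^{-\kappa}\le\sigma\le1$, and let $q$ be large in terms of $m$ and $\kappa$. There is $c>0$ such that any procedure making $n\le c\,s^m(1+\sigma^2s^{2m})$ adaptive measurements $\langle\Psi,e_t\rangle+\sigma g_t$, with $\|e_t\|\le2$, outputs a terminal point with probability $o(1)$.*

*Proof.* Number the secrets recursively in the order
$$u_0,\ u_1,\ u_2,\ (\text{secrets of }\Psi_1),\ u_3,\ (\text{secrets of }\Psi_2),\ u_4,\ \dots,\ u_{b+1}.$$
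Call a number $r$ a *leaf* if that secret is the key of a depth-$0$ lock. There are $(s-1)^m$ leaves.

Fix a leaf $r$. We claim that every monomial involving a secret numbered at least $r$ contains the needle of such a secret, with one exception. The exception comes from the depth-$0$ lock with key $r$. It contains the needle of secret $r-1$, and its norm, including its coefficient, is $O(s^{-m})$.

To verify this, consider the last secret of the monomial. If it does not occur as a needle, there are two possibilities.

- It occurs as the key in a factor $(z,w)$. Then the monomial contains the needle of the immediately preceding secret.
- It is among the first three secrets of an inner lock $\Psi_i$. Then the factor $B_i$ of the enclosing lock contains the needle of the secret just before these three. That secret is numbered at least $r$, because $r$ is not one of the three.

This proves the claim.

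Treat evaluation at the output as measurement $n+1$. Say that $e_t$ *touches* a secret if $|\langle T,e_t\rangle|>s^{-q/8}$ for some monomial $T$ containing its needle. Let $\tau_r$ be the first time that a secret numbered at least $r$ is touched. Put $J=1+\lfloor c'\sigma^2s^{2m}\rfloor$, and for each leaf $r$ define
$$\mathcal E_r=\{\tau_r\le n+1,\ \ \tau_r<\tau_{r-1}+J\}.$$

Let $R$ be the part of $\Psi$ involving secrets numbered at least $r$. On $\mathcal E_r$, the claim gives
$$\sum_{t<\tau_r}\langle R,e_t\rangle^2=O(n\,s^{2-q/4})+O\big((J-1)s^{-2m}\big)\le\sigma^2$$
when $q$ is large and $c'$ is small.

Under $\Psi-R$, the measurements are independent of all secrets numbered at least $r$. By (D.2), Markov's inequality and a union bound, $\mathcal E_r$ then has probability $O((n+1)s^{m+1-q/4})$. For large $q$, Lemma 3 shows that its probability under $\Psi$ is $o(s^{-m})$.

So with probability $1-o(1)$, no $\mathcal E_r$ occurs. A terminal output touches the last secret, through the monomial $yB_b$. Since $\tau_r$ is nondecreasing in $r$, this requires $n+1\ge(s-1)^mJ$. ∎

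**Proof of Theorem 2(3).** Take $P=\Psi$ and $M=s^2$. By (D.1) and Lemma 2, $\|f\|_{\mathcal H}\le1$ for large $s$. With $\varepsilon=s^{-m-3}$, statement (D.3) applies.

A noisy evaluation of $f$ is an evaluation of $\Psi$ with a known noise level of at least $\sigma$. It can therefore be simulated by a measurement as in Lemma 4. That lemma, with $\kappa=\beta(m+3)$, gives the bound. ∎

**Proof of Theorem 2(2).** Let $G$ be standard Gaussian, for the Fock norm, among polynomials in the lock variables of degree at most that of $\Psi$. Put $\sigma=s^{-2m-1}$. Run the deterministic method for $n\le cs^m$ evaluations on the function built from $P=\Psi+\sigma G$ and $M=s^2$. By Lemma 4, its output is terminal with probability $o(1)$.

Let $\Pi$ be the projection onto the span of the queried evaluation functionals. Then $\mathbb E\|\Pi G\|^2\le n$. So there is a realization in which the output is not terminal, the secrets are nearly orthogonal, and $\|\Pi G\|\le10\sqrt n$.

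Fix this realization and replace $P$ by $\Psi+\sigma\Pi G$. All answers are unchanged, so the output is unchanged. The perturbation has norm $O(s^{-3m/2-1})$, and by (A1) its values and forces are $o(s^{-m})$. The new function has RKHS norm at most $1$. By (D.3), the output is not $\varepsilon$-stationary for it. ∎

### D.3 Randomized Methods with Exact Evaluations

**Proof of Theorem 2(1).** Take $\ell=1$ and $b=s^m$, and define
$$\psi_i=yB_i\,(W_i-A_{i-1}L_{i-1}),\qquad0\le i\le b.$$
Then $\Psi-\sum_i\psi_i$ has norm $O(1)$ and involves only $u_0,u_1,u_2$. We give these three secrets to the method, so that it can subtract this part.

The polynomial $\psi_i$ is a combination, with bounded coefficients, of $O(1)$ monomials. Each contains $B_i$ and involves only $u_{i-1},\dots,u_{i+2}$. Thus $\psi_i$ and $\psi_j$ are independent when $|i-j|>3$. By (D.2), $\|\mathbb E\psi_i\|^2=O(s^{1-q/2})$. Hence
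$$\mathbb E\|\Psi\|^2=O(bs).$$

**Step (i): the mask.** As random polynomials, the monomials of all the $\psi_i$ have only $O(1)$ different laws. Let $\Sigma$ be the sum of their second-moment operators, one for each law. Let $G$ be an independent centered Gaussian polynomial with covariance $\Sigma$. Set
$$\sigma=\sqrt{sb},\qquad P=\Psi+\sigma G,\qquad M=s^2\sqrt b,\qquad\varepsilon=b^{-3/2}s^{-3}.$$
Since $\mathbb E\|G\|^2=O(s)$, we have $\mathbb E\|P\|^2=O(bs^2)$.

Each monomial has needles in two different blocks, so differentiating in one block leaves a needle intact. Also $\mathbb E_u(x,u)^{2q}=O(s^{-q})$ on the cube. Therefore the value of $G$, and each entry of its force, has variance $O(s^{-q})$ at every point.

By the Markov brothers' inequality, a polynomial of bounded degree attains half of its maximum absolute value on a fixed grid of $\exp(O(s\log s))$ points. A Gaussian union bound shows that, with probability $1-o(1)$, the values and forces of $\sigma G$ are everywhere
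$$O\big(\sigma s^{-q/2}\sqrt{s\log s}\big)=o(1/b).$$
So with probability $1-o(1)$, we have $\|f\|_{\mathcal H}\le1$ and (D.3) applies.

**Step (ii): distant faces stay hidden.** Give the range of $\Sigma$ the inner product for which $G$ is standard Gaussian. All norms and projections below refer to this inner product. Every monomial $T$ of any $\psi_i$ lies in this space and satisfies $\mathbb E\langle T,e\rangle^2\le\|e\|^2$.

Suppose that $n+1<b/3$, and count evaluation at the output as query $n+1$. Let $\Pi_t$ project onto the span of the first $t$ evaluation functionals. Say that $i$ is *exposed* by time $t$ if $\|\Pi_tT\|>c_1\sigma$ for some monomial $T$ of $\psi_i$.

For $i\ge4$, let $\mathcal E_i$ be the event that $i$ is first exposed at a time $\tau\le n+1$, while no $j$ with $|j-i|\le3$ was exposed by time $\tau-1$. Put $R=\sum_{|j-i|\le3}\psi_j$. For a small constant $c_1$, we have $\|\Pi_{\tau-1}R\|\le\sigma$ on $\mathcal E_i$. So Lemma 3 applies.

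Once $R$ is removed, the queries are independent of $u_{i-1},\dots,u_{i+2}$. Conditionally on the queries, each monomial $T$ of $\psi_i$ then satisfies $\mathbb E\|\Pi_{n+1}T\|^2\le n+1\le b$.

Bonami's inequality (Bonami, 1970) states that a polynomial $X$ of degree $D$ in independent uniform signs satisfies $\|X\|_{L^r}\le(r-1)^{D/2}\|X\|_{L^2}$ for $r\ge2$. By Minkowski's inequality, it extends to Hilbert-valued $X$. Hence, for every fixed $r\ge2$,
$$\Pr\big(\|\Pi_{n+1}T\|>c_1\sqrt{sb}\big)=O_r(s^{-r/2}).$$
Choose $r>4m$. Lemma 3 gives $\Pr(\mathcal E_i)=o(1/b)$ in the original experiment, so with probability $1-o(1)$ no $\mathcal E_i$ occurs. By induction on $t$, every index exposed by time $t$ is then at most $3t$. In particular, $b$ is never exposed.

**Step (iii): a terminal output exposes $b$.** Evaluation at a point $x$ has norm $(\mathbb EG(x)^2)^{1/2}=O(s^{-q/2})$. At a terminal output, the monomial $T=yB_b$ equals $1$. This forces
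$$\|\Pi_{n+1}T\|\ge c\,s^{q/2}>c_1\sigma,$$
so $b$ would be exposed.

The output is therefore terminal with probability $o(1)$. By Step (i), there is a fixed $f$ in the unit ball of $\mathcal H$ on which the method finds an $\varepsilon$-stationary point with probability $o(1)$. Hence $N_0(d,\varepsilon)\ge b/3-1$. ∎
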